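# NEWTON'S METHOD FOR A PARABOLIC CONTROL PROBLEM WITH MIXED CONTROL-STATE CONSTRAINTS WHOSE ACTIVE SETS MEET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of the heat equation under pointwise constraints $b^-(y)\le u\le b^+(y)$, where $b^-$ is convex, $b^+$ is concave, and both are Lipschitz continuous. Rösch and Wachsmuth proved local superlinear convergence of a semi-smooth Newton method for two affine constraints with disjoint active sets. We allow the active sets to meet, so that the optimality system may contain discontinuous terms. We assume that the implicit state constraint $b^-(y)\le b^+(y)$ is locally redundant. With one additional quadratic term in the subproblems, the method converges locally q-superlinearly, provided the kinks of the bounds satisfy a weak differentiability condition at the solution. For finitely many affine constraints with Hölder continuous slopes, initial state and target, this condition holds for almost every choice of the continuous offsets, in the sense of prevalence. In that setting, convergence is even q-quadratic for almost every choice of all offsets.

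**Key words.** Optimal control, parabolic equation, mixed control-state constraints, semi-smooth Newton method, active set strategy, quadratic convergence, prevalence.

**AMS subject classifications.** 49M15, 49K20, 35K20

**1. Introduction.** We want to minimize

$$J(y,u)=\frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Sigma)}^2\tag{1.1}$$

over all solutions of

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_{\mathbf n}y=u\ \text{ on }\Sigma,\qquad y(0)=y_I\ \text{ in }\Omega\tag{1.2}$$

that satisfy

$$b^-(\sigma,y(\sigma))\le u(\sigma)\le b^+(\sigma,y(\sigma))\qquad\text{for a.e. }\sigma=(x,t)\in\Sigma.\tag{1.3}$$

Here $\Gamma=\partial\Omega$, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The principal example is a finite family of control and mixed constraints,

$$b^-=\max_{j\in\mathcal J^-}b_j,\qquad b^+=\min_{j\in\mathcal J^+}b_j,\qquad b_j(\sigma,y)=c_j(\sigma)+\gamma_j(\sigma)y,\tag{1.4}$$

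where $\mathcal J^-,\mathcal J^+$ are nonempty and partition $\{1,\dots,k\}$.

Semi-smooth Newton methods in function space were analysed by Ulbrich [15] and by Hintermüller, Ito and Kunisch [8]. For the constraints $0\le u\le c+\gamma y$ with $\gamma\ge0$ and $\inf c>0$, Rösch and Wachsmuth [14, Theorem 3.6] proved local q-superlinear convergence. Their proof uses $c+\gamma\bar y>0$ at the optimal state, which keeps the two active sets apart. They leave more general constraints open [14, Section 5.2].

Related results treat mixed constraints of Lavrentiev type [10] and Moreau–Yosida regularized problems [9]. For ordinary differential equations, several mixed constraints are handled under uniform regularity or linear independence conditions [7, 13]. For control constraints, a globalization is given in [16], and orders above one are known under assumptions on the switching set of the solution [11, 15].

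A new difficulty appears as soon as a bound $u\le u_b$ is added to $0\le u\le c+\gamma y$. The optimal control can then pass directly from one upper bound to the other. Along this interface the boundary datum of the adjoint equation jumps, so it is a discontinuous function of the state. The usual calculus for semi-smooth superposition operators does not apply, and we know of no superlinear convergence result for an active set method in this situation.

We add a nonnegative quadratic term to the subproblems. It is a difference quotient of the slopes of $b^\pm$, with step size equal to the current residual. All our convergence results are local. They assume condition (A1) below, which says that $b^-(y)\le b^+(y)$ is locally redundant. We prove the following.

* The method converges q-superlinearly under conditions (A2) and (A3) on the kinks of $b^\pm$ (Theorem 3.4). Neither separated active sets nor strict complementarity is required.
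* For the problem of [14], conditions (A2) and (A3) hold trivially and the new term vanishes. We recover the convergence proved there. If $y_I\ge0$, then $c\ge0$ suffices in place of $\inf c>0$ (Remark 3.5).
* Consider (1.4) with Hölder continuous $\gamma_j,y_I,y_d$. One lower and one upper offset $c_j$ may be prescribed. Then (A2) and (A3) hold for almost every choice of the remaining offsets in $C(\bar\Sigma)$. For almost every choice of all offsets, convergence is q-quadratic. The exceptional sets do not depend on $\gamma_j,y_I,y_d,\nu$ (Theorem 4.4).

Several ideas come from elsewhere. We start from projection formulas, as in [14]. D. and G. Wachsmuth [17] showed that the derivative of the signum function at a regular level set is a surface measure, and used it in a Newton method for bang-bang control. Our additional term approximates such a measure without requiring a surface. Smoothing only the Jacobian, with a parameter tied to the residual, is known in finite dimensions [3]. Section 4.2 adapts the irregular paths of Catellier and Gubinelli [2] and the prevalence theorem of Galeati and Gubinelli [5].

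Section 2 derives the optimality system. Section 3 contains the method and its convergence analysis. Section 4 verifies the conditions on the kinks and proves the quadratic rate. Section 5 discusses the limits of the results.

**Assumptions.** The set $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, $\nu>0$, and $y_I,y_d\in C(\bar\Omega)$. The functions $b^\pm$ are continuous on $\bar\Sigma\times\mathbb R$ and Lipschitz in $y$ with constant $L$. With respect to $y$, the function $b^-$ is convex and $b^+$ is concave. Their right derivatives in $y$ are denoted by $\beta^\pm$. In (1.4) we take $c_j,\gamma_j\in C(\bar\Sigma)$ and $L=\max_j\|\gamma_j\|_\infty$. A feasible control in $L^2(\Sigma)$ is assumed to exist.

**2. The optimality system.** We identify states with their traces on $\Sigma$ and write $\|\cdot\|_p$ for the norm of $L^p(\Sigma)$. Put $d(\sigma,\sigma')=|x-x'|+|t-t'|^{1/2}$. Hölder and Lipschitz norms refer to $d$ and include the maximum norm. By $B_\rho$ we mean a $d$-ball in $\bar\Sigma$ of radius $\rho\le1$. Its measure is at most $C\rho^{N+1}$.

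Let $G(t,x,x')$ be the Neumann heat kernel, extended by zero to $t\le0$. For $0<t\le2T$ it satisfies

$$0\le G(t,x,x')\le Ct^{-N/2}\exp\big(-|x-x'|^2/(Ct)\big),$$

see [4, Section 3.2]. By the De Giorgi–Nash estimate up to the boundary, there is $\theta_0\in(0,1)$ such that $G$ is parabolically $\theta_0$-Hölder continuous on $\{|x-x'|+|t|^{1/2}\ge\rho,\ t\le2T\}$, with constant $C\rho^{-N-\theta_0}$; see also [1].

The state of a control $u$ and the objective have the form

$$y_u=\hat y+Su,\qquad \nu^{-1}J=\tfrac12(u+Ku,u)-(\hat w,u)+\text{const}.\tag{2.1}$$

The functions $\hat y,\hat w$ are traces of solutions of the forward and backward heat equation with zero Neumann data. They are continuous. If $y_I,y_d$ are Hölder continuous, then so are $\hat y,\hat w$, with corresponding bounds and possibly a smaller exponent. The operator $K$ is self-adjoint and positive semidefinite.

The kernels of $S$, $S^*$ and $K$ are $G(t-t',x,x')$, $G(t'-t,x,x')$ and $\nu^{-1}G(2T-t-t',x,x')$. Since $2T-t-t'\ge|t-t'|$, each of these kernels $H$ satisfies $0\le H\le Cd^{-N}$. For $0<\rho\le1$, a cut-off gives

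$$H=H_\rho+H^\rho,\qquad 0\le H_\rho\le Cd^{-N}\chi_{\{d<\rho\}},\qquad \|H^\rho\|_{C^{\theta_0}(\bar\Sigma\times\bar\Sigma)}\le C\rho^{-N-1}.\tag{2.2}$$

Fix exponents $1<q<1+1/N$ and $N+1<r<s<\infty$, and put $\eta=1-(N+1)/r$. Let $\zeta:\bar\Sigma\to[0,1]$ be a Lipschitz function, to be chosen later. We use the norms

$$\|f\|_*=\sup_{B_\rho}\rho^{-N-\eta}\!\int_{B_\rho}\!|f|,\qquad \|f\|_W=\|f\|_q+\|\zeta^Nf\|_s,\qquad [f]=\|f\|_1+\sup_{B_\rho}\rho^{-N}\!\int_{B_\rho}\!\zeta^N|f|.$$

Note that $\|f\|_1\le C\|f\|_*\le C\|f\|_r$.

LEMMA 2.1.

(a) *There is $\theta\in(0,\theta_0/2)$ such that $\|Af\|_{C^{2\theta}}\le C\|f\|_*$ for $A=S,S^*,K$.*

(b) *It holds $\|S^*f\|_W\le C(\|f\|_1+\|\zeta^Nf\|_r)$.*

(c) *The operator norms of $e^{-\lambda t}Se^{\lambda t}$ and $e^{\lambda t}S^*e^{-\lambda t}$, in $L^p(\Sigma)$ for $1\le p\le\infty$ and with respect to $\|\cdot\|_W$, tend to zero as $\lambda\to\infty$.*

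(d) *It holds $\|S^*f\|_W\le C[f]$. If $[f_n]$ is bounded and $f_n\rightharpoonup^*0$ as measures on $\bar\Sigma$, then $\|S^*f_n\|_W\to0$.*

*Proof.* (a) Summation over dyadic annuli bounds the contribution of $H_\rho$ by $C\rho^\eta\|f\|_*$. Hence

$$|Af(\sigma)-Af(\sigma')|\le C\big(\rho^\eta+\rho^{-N-1}d(\sigma,\sigma')^{\theta_0}\big)\|f\|_*.$$

For $d\le1$ choose $\rho=d^{\theta_0/(N+1+\eta)}$. The choice $\rho=1$ in (2.2) bounds $\|Af\|_\infty$.

(b) Since $\zeta$ is Lipschitz,

$$\zeta(\sigma)^Nd(\sigma,\sigma')^{-N}\le C\big(\zeta(\sigma')^Nd(\sigma,\sigma')^{-N}+1\big).\tag{2.3}$$

The claim follows because $d(\sigma,\cdot)^{-N}$ is bounded in $L^q$ and in $L^{r'}$.

(c) The kernels are bounded by $Cd^{-N}e^{-\lambda|t-t'|}$, and the exponential factor tends to zero in $L^{q'}$, uniformly in $t$. Apply Hölder's inequality and Schur's test, together with (2.3) for the weighted norm.

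(d) The kernel $H^\rho$ maps $L^1$ boundedly into $C(\bar\Sigma)$. It maps bounded weak-$*$ null sequences to uniformly null sequences.

The contribution of $H_\rho$ has $L^q$-norm at most $C\rho^{(N+1)/q-N}\|f\|_1$. By (2.3), its product with $\zeta^N$ is at most a multiple of

$$\int_{B_\rho(\sigma)}|f|+\sum_{\varrho=\rho,\rho/2,\dots}\varrho^{-N}\int_{B_\varrho(\sigma)}\zeta^N|f|.$$

A term with radius $\varrho$ is bounded by $[f]$ in $L^\infty$ and by $C\varrho[f]$ in $L^1$. Thus the whole expression has $L^s$-norm at most $C\rho^{1/s}[f]$. Taking $\rho=1$ gives the first claim, and $\rho\to0$ gives the second. $\square$

By (c) and the contraction principle, equations $u=\Psi(\cdot,Su)$ and $w=f+S^*\Psi(\cdot,w)$ are uniquely solvable in $L^\infty$ whenever $f$ and $\Psi(\cdot,0)$ are bounded and $\Psi$ is uniformly Lipschitz in its last argument. Likewise, $(I-S^*\alpha)^{-1}$ is bounded for $\|\cdot\|_\infty$ and $\|\cdot\|_W$, uniformly over functions $|\alpha|\le L$.

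LEMMA 2.2. *Problem (1.1)–(1.3) has a unique optimal control $\bar u$, and $\bar u\in L^\infty(\Sigma)$.*

*Proof.* The feasible set is nonempty, closed and convex in $L^2$, and the objective is strongly convex. Feasible controls satisfy $|u|\le C+LS|u|$. Iterating this inequality and using Lemma 2.1(c) gives a uniform bound. $\square$

Write $\bar y=y_{\bar u}$, $\bar b^\pm=b^\pm(\bar y)$, $\bar\beta^\pm=\beta^\pm(\bar y)$ and $\bar{\mathcal A}^\pm=\{\bar u=\bar b^\pm\}$. We impose two conditions.

**(A1)** For all $u$ in an $L^\infty$-neighborhood of $\bar u$ with $u\ge b^-(y_u)$, it holds $b^-(y_u)\le b^+(y_u)$.

**(A2)** For a.e. $\sigma\in\bar{\mathcal A}^\pm$, the function $b^\pm(\sigma,\cdot)$ is differentiable at $\bar y(\sigma)$.

Condition (A1) holds if $\bar b^-<\bar b^+$ on $\bar\Sigma$, which is the situation of [14]. Since $G\ge0$, it also holds if

$$b^-(\sigma,y)=u_a(\sigma)\ge0,\qquad y_I\ge0,\qquad b^+(\sigma,y)\ge u_a(\sigma)\ \text{ for }y\ge0.\tag{2.4}$$

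In this case $u_a$ is feasible, and $\bar{\mathcal A}^-\cap\bar{\mathcal A}^+$ may have positive measure.

THEOREM 2.3. *Assume (A1) and (A2). There is $\bar w\in C(\bar\Sigma)$ such that, with $\bar m^+=\max(0,\bar w-\bar b^+)$ and $\bar m^-=\min(0,\bar w-\bar b^-)$,*

$$\bar u=\bar w-\bar m^+-\bar m^-,\qquad \bar w=\hat w-K\bar u+S^*(\bar\beta^+\bar m^++\bar\beta^-\bar m^-).\tag{2.5}$$

*Proof.* Let $w\in L^\infty$ solve

$$w=\hat w-K\bar u+S^*\big(\bar\beta^+\chi_{\bar{\mathcal A}^+}\max(0,w-\bar u)+\bar\beta^-\chi_{\bar{\mathcal A}^-}\min(0,w-\bar u)\big).$$

It is continuous by Lemma 2.1(a). Put $P^\pm=\bar{\mathcal A}^\pm\cap\{\pm(w-\bar u)>0\}$ and $\alpha=\sum_\pm\chi_{P^\pm}\bar\beta^\pm$.

Choose $\lambda$ with $LS(e^{\lambda t})\le\frac12e^{\lambda t}$, and set $v=e^{\lambda t}\operatorname{sign}(w-\bar u)$. For $\varepsilon>0$ let $u_\varepsilon$, with state $y_\varepsilon$, solve

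$$u_\varepsilon=\max\big(b^-(y_\varepsilon),\min(b^+(y_\varepsilon),\bar u+\varepsilon v)\big).$$

Then $|u_\varepsilon-\bar u|\le\max(\varepsilon e^{\lambda t},LS|u_\varepsilon-\bar u|)$. It follows that

$$|u_\varepsilon-\bar u|\le\varepsilon e^{\lambda t},\qquad |b^\pm(y_\varepsilon)-\bar b^\pm|\le\tfrac\varepsilon2e^{\lambda t}.$$

By (A1), $u_\varepsilon$ is feasible for small $\varepsilon$. The last estimate then gives $u_\varepsilon=b^\pm(y_\varepsilon)$ on $P^\pm$. At any other point with $w\ne\bar u$, it gives $u_\varepsilon=\bar u+\varepsilon v$ once $\varepsilon$ is small.

Let $v_\varepsilon=(u_\varepsilon-\bar u)/\varepsilon$. By (A2), $v_\varepsilon-\alpha Sv_\varepsilon\to0$ a.e. on $P^\pm$. Optimality and dominated convergence yield

$$0\le(\bar u+K\bar u-\hat w,v_\varepsilon)=\int_\Sigma(\bar u-w)(v_\varepsilon-\alpha Sv_\varepsilon)\ \longrightarrow\ -\int_{\Sigma\setminus(P^+\cup P^-)}e^{\lambda t}|w-\bar u|.$$

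Thus $\pm(w-\bar u)>0$ only on $\bar{\mathcal A}^\pm$. So $\bar u$ is the projection of $w$ onto $[\bar b^-,\bar b^+]$, and (2.5) holds with $\bar w=w$. $\square$

The trace of the adjoint state is $-\nu\bar w$, and $\pm\nu\bar m^\pm\ge0$ are the multipliers. In particular, $\bar u$ and $\bar m^\pm$ are continuous.

**3. Semi-smooth Newton method.** Let $Z=C^\theta(\bar\Sigma)\times C(\bar\Sigma)$. For $h=(h_1,h_2)\in Z$ we also use the weaker norm

$$\|h\|_X=\|h_1\|_{C^\theta}+\|h_2\|_W.$$

Put $\hat z=(\hat y,\hat w)$ and $\bar z=(\bar y,\bar w)$. For $z=(y,w)\in\hat z+Z$ define $g^\pm=w-b^\pm(y)$ and

$$\mathcal A^-=\{g^-\le0\},\qquad \mathcal A^+=\{g^+>0\}\setminus\mathcal A^-,\qquad \mathcal I=\bar\Sigma\setminus(\mathcal A^-\cup\mathcal A^+).\tag{3.1}$$

These working sets are disjoint by construction. Set

$$m^\pm=\chi_{\mathcal A^\pm}g^\pm,\qquad U(z)=w-m^+-m^-,\qquad V(z)=\beta^+(y)m^++\beta^-(y)m^-.$$

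With $\mathcal L(u,v)=(Su,\,-Ku+S^*v)$ and

$$F(z)=z-\hat z-\mathcal L(U(z),V(z))\in Z,$$

Theorem 2.3 gives $F(\bar z)=0$. For $\tau>0$ we introduce

$$\alpha=\sum_\pm\chi_{\mathcal A^\pm}\beta^\pm(y),\qquad \kappa=\sum_\pm m^\pm\,\frac{\beta^\pm(y-\tau)-\beta^\pm(y+\tau)}{2\tau}\ge0,\tag{3.2}$$

and the linear maps

$$U'h=\chi_{\mathcal I}h_2+\alpha h_1,\qquad V'h=\alpha h_2-(\alpha^2+\kappa)h_1,\qquad M(z,\tau)h=h-\mathcal L(U'h,V'h).$$

**Algorithm.** Given $z_n$, put $\tau_n=\|F(z_n)\|_Z$ and stop if $\tau_n=0$. Otherwise solve

$$M(z_n,\tau_n)(z_{n+1}-z_n)=-F(z_n)\tag{3.3}$$

and set $u_{n+1}=U(z_n)+U'(z_{n+1}-z_n)$.

Then $y_{n+1}$ is the state of $u_{n+1}$. Equation (3.3) is the optimality system for minimizing

$$J(y,u)+\frac\nu2\int_\Sigma\kappa\,(y-y_n)^2$$

subject to (1.2) and the equations $u=b^\pm(y_n)+\beta^\pm(y_n)(y-y_n)$ on $\mathcal A^\pm$. Each step therefore solves one linear-quadratic problem without inequality constraints.

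**3.1. Analysis of the subproblems.** The coefficient $\kappa$ can be as large as $1/\tau$, so we need estimates that involve only integral norms of $\kappa$.

THEOREM 3.1. *The operator $M=M(z,\tau)$ is invertible on $Z$ for every $z$ and every $\tau>0$. Moreover:*

(a) *If $\zeta=1$ on $\mathcal I$ and $\|\kappa\|_1+\|S^*\kappa\|_W\le\Lambda$, then $C^{-1}\|h\|_X\le\|Mh\|_X\le C\|h\|_X$.*

(b) *If $\|\kappa\|_*\le\Lambda$, then $C^{-1}\|h\|_Z\le\|Mh\|_Z\le C\|h\|_Z$.*

*The constants depend on $z$ and $\tau$ only through $\Lambda$.*

*Proof.* (a) Put $f=Mh$, $u=U'h$ and $v=V'h$. The hypotheses, Lemma 2.1(b) and $|S^*(\kappa h_1)|\le\|h_1\|_\infty S^*\kappa$ give

$$\|u\|_s+\|v\|_1+\|S^*v\|_W\le C\|h\|_X.$$

This proves the upper bound. Since $\alpha=0$ on $\mathcal I$, we have pointwise

$$h_2u-h_1v=\chi_{\mathcal I}h_2^2+(\alpha^2+\kappa)h_1^2\ge u^2.$$

Integrate, and insert $h_1=f_1+Su$ and $h_2=f_2-Ku+S^*v$. The terms containing $S$ cancel, and $(Ku,u)\ge0$. Hence

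$$\|u\|_2^2\le(f_2,\chi_{\mathcal I}h_2)+(f_2,\alpha h_1)-(f_1,v)\le C\|f\|_X\|h\|_X.$$

Interpolation between $L^2$ and $L^s$ gives $\|u\|_r\le C\|f\|_X^a\|h\|_X^{1-a}$ for some $a\in(0,1)$. From $h_1=f_1+Su$ and

$$(I-S^*\alpha)h_2=f_2-Ku-S^*\big((\alpha^2+\kappa)h_1\big)\tag{3.4}$$

we obtain $\|h\|_X\le C(\|f\|_X+\|u\|_r)$. Young's inequality now gives the lower bound.

(b) Lemma 2.1(a) gives $\|S^*\kappa\|_\infty\le C\Lambda$ and the upper bound. For the lower bound, apply (a) with $\zeta\equiv1$ and then estimate (3.4) in $L^\infty$.

Finally, $\kappa$ is bounded for fixed $z$ and $\tau$, so $M$ is injective by (b). By Lemma 2.1(a), $I-M$ is compact on $Z$. Hence $M$ is invertible. $\square$

**3.2. Convergence result.** We assume (A1) and (A2) throughout this subsection. For a number or a function $v$ put

$$\varphi(v)=-\sum_\pm\bar m^\pm\big(\beta^\pm(\bar y+v)-\bar\beta^\pm\big).$$

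At each point of $\bar\Sigma$ this is nondecreasing in $v$, and $\varphi(0)=0$. Our last condition involves only constant shifts.

**(A3)** As the real number $\varepsilon\ne0$ tends to zero, $\varphi(\varepsilon)/\varepsilon$ converges weakly-$*$ to a measure $\bar\kappa$ on $\bar\Sigma$. Moreover, there is a neighborhood $\mathcal O$ of $\{\bar w=\bar u\}$ such that $\int_{B_\rho\cap\mathcal O}\varphi(\varepsilon)/\varepsilon\le C\rho^N$ for all balls $B_\rho$ and all small $|\varepsilon|$.

Under (A3) we choose $\zeta$ supported in $\mathcal O$ and equal to one near $\{\bar w=\bar u\}$. Then

$$[\varphi(\varepsilon)]\le C|\varepsilon|\qquad\text{for small }|\varepsilon|.\tag{3.5}$$

If $\mathcal O=\bar\Sigma$, we take $\zeta\equiv1$, and $\|\cdot\|_W$ is equivalent to $\|\cdot\|_s$.

We first compute the linearization error. Let $h=z-\bar z$, $|h|=|h_1|+|h_2|$ and $\bar g^\pm=\bar w-\bar b^\pm$. Define

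$$R^\pm=m^\pm-\bar m^\pm-\chi_{\mathcal A^\pm}\big(h_2-\beta^\pm(y)h_1\big),\qquad \kappa^0=\frac{\varphi(h_1+\tau)-\varphi(h_1-\tau)}{2\tau}.$$

Thus $\kappa^0$ is (3.2) with $\bar m^\pm$ in place of $m^\pm$. Substitution gives

$$\begin{aligned}U(z)-\bar u&=U'h-R^+-R^-,\\ V(z)-V(\bar z)&=\alpha h_2-\alpha^2h_1+\sum_\pm\beta^\pm(y)R^\pm-\varphi(h_1).\end{aligned}\tag{3.6}$$

Consequently,

$$Mh-F(z)=\mathcal L(R_1,R_2+R_0),\tag{3.7}$$

where

$$R_0=\kappa^0h_1-\varphi(h_1),\qquad R_1=-R^+-R^-,\qquad R_2=\sum_\pm\beta^\pm(y)R^\pm+(\kappa-\kappa^0)h_1.$$

LEMMA 3.2. *Put $\varepsilon=(1+L)\max|h|+\tau$ and*

$$E=\bigcup_\pm\{0<|\bar g^\pm|\le\varepsilon\},\qquad D=\sum_\pm\chi_{\{\pm\bar g^\pm\ge-\varepsilon\}}\big|\beta^\pm(\bar y+\varepsilon)-\beta^\pm(\bar y-\varepsilon)\big|.$$

*Then, pointwise and with $C$ depending only on $L$,*

$$|R^\pm|\le C|h|\chi_E+|h_1|D,\qquad |m^\pm-\bar m^\pm|\le C|h|,\qquad |\kappa-\kappa^0|\le C|h|D/\tau.$$

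*Proof.* We have

$$R^\pm=\chi_{\mathcal A^\pm}\big(\bar b^\pm-b^\pm(y)+\beta^\pm(y)h_1\big)+\big(\chi_{\mathcal A^\pm}\bar g^\pm-\bar m^\pm\big).$$

The first term is bounded by $|h_1|D$, because $\beta^\pm$ is monotone and $\mathcal A^\pm\subset\{\pm\bar g^\pm\ge-\varepsilon\}$.

The second term is nonzero only at points of $\mathcal A^\pm$ with $\pm\bar g^\pm<0$, and at points outside $\mathcal A^\pm$ with $\pm\bar g^\pm>0$. Its modulus there is $|\bar g^\pm|$. With one possible exception, such points satisfy $g^\pm\bar g^\pm\le0$, so that

$$|\bar g^\pm|\le|g^\pm-\bar g^\pm|\le(1+L)|h|.$$

The exception is a point of $\mathcal A^-$ with $\bar g^+>0$. There we use $\bar b^-\le\bar b^+$ to obtain

$$0<\bar g^+\le\bar g^-\le\bar g^--g^-\le(1+L)|h|.$$

This proves the first estimate, and the second follows from the definition of $R^\pm$. The third follows from the second, since $m^\pm$ and $\bar m^\pm$ vanish outside $\{\pm\bar g^\pm\ge-\varepsilon\}$. $\square$

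The term $R_0$ need not be $o(\|h\|_X)$ in any Lebesgue space. It is, however, small in the weak sense, and this suffices after applying $S^*$.

LEMMA 3.3. *Assume (A3) and fix $\Lambda\ge1$. Consider pairs $(z,\tau)$ with $0<\|h\|_X\le\Lambda\tau$. If $\|h\|_Z+\tau$ is small, the hypotheses of Theorem 3.1(a) hold with a uniform constant, and*

$$\|R_0\|_1+\|R_2\|_1\le C\|h\|_X,\qquad \|R_0\|_\infty+\|R_2\|_\infty+\tau\|\kappa\|_\infty\le C.\tag{3.8}$$

*As $\|h\|_Z+\tau\to0$, it holds $\kappa\rightharpoonup^*\bar\kappa$ and*

$$\|R_1\|_r+\|Mh-F(z)\|_X=o(\|h\|_X).\tag{3.9}$$

*Proof.* Write $\delta=\|h\|_X$. On $\mathcal I\cup E$, the distance $|\bar w-\bar u|$ of $\bar w$ from $[\bar b^-,\bar b^+]$ is at most $\varepsilon$. Hence $\zeta=1$ on $\mathcal I\cup E$ for small $\varepsilon$.

The function $\chi_E+D$ is bounded. By (A2) it tends to zero a.e. as $\varepsilon\to0$, and therefore in every $L^p$ with $p<\infty$. Since $q>1$, $s>r$ and $|h_1|\le\Lambda\tau$, Lemma 3.2 and Hölder's inequality give

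$$\|R_1\|_r+\|R_2\|_1+\|\zeta^NR_2\|_r=o(\delta),\qquad \|\kappa-\kappa^0\|_1+\|\zeta^N(\kappa-\kappa^0)\|_r=o(1).\tag{3.10}$$

Monotonicity of $\varphi$ yields

$$0\le\kappa^0\le\frac{\varphi((\Lambda+1)\tau)-\varphi(-(\Lambda+1)\tau)}{2\tau},\qquad |R_0|\le\delta\kappa^0+\varphi(\delta)-\varphi(-\delta).$$

By (3.5), $[\kappa^0]\le C$ and $[R_0]\le C\delta$. Together with (3.10) and Lemma 2.1(b),(d), this verifies the hypotheses of Theorem 3.1(a) and the first part of (3.8). The second part follows from $|\beta^\pm|\le L$ and $|h_1|\le\Lambda\tau$.

Next we claim that

$$\varphi(\varepsilon_na_n)/\varepsilon_n\rightharpoonup^*a\bar\kappa\qquad\text{if }\varepsilon_n\downarrow0\text{ and }a_n\to a\text{ in }C(\bar\Sigma).\tag{3.11}$$

Let $\psi\ge0$ be continuous, and let $a',a''$ be constants with $a'<a<a''$ on its support. For large $n$ we have $\varphi(\varepsilon_na')\le\varphi(\varepsilon_na_n)\le\varphi(\varepsilon_na'')$ there. By (A3), all accumulation points of $\varepsilon_n^{-1}\int\psi\,\varphi(\varepsilon_na_n)$ lie between $a'\int\psi\,d\bar\kappa$ and $a''\int\psi\,d\bar\kappa$. Arbitrarily fine partitions of unity now give (3.11).

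Take any sequence of admissible pairs with $\|h\|_Z+\tau\to0$. The functions $h_1/\delta$ are bounded in $C^\theta$. Along a subsequence, therefore, $h_1/\delta\to a$ uniformly and $\delta/\tau\to l\in[0,\Lambda]$. By (3.11),

$$\kappa^0\rightharpoonup^*\tfrac12\big((la+1)-(la-1)\big)\bar\kappa=\bar\kappa,\qquad R_0/\delta\rightharpoonup^*a\bar\kappa-a\bar\kappa=0.$$

These limits do not depend on the subsequence. Lemma 2.1(d) gives $\|S^*R_0\|_W=o(\delta)$. The remaining assertions follow from (3.7), (3.10) and Lemma 2.1(a),(b). $\square$

THEOREM 3.4. *Assume (A1)–(A3). There is $\rho>0$ such that, for $\|z_0-\bar z\|_Z<\rho$, the algorithm either stops at $z_n=\bar z$ or produces a sequence with $z_n\to\bar z$ in $Z$ and*

$$\|z_{n+1}-\bar z\|_X+\|u_{n+1}-\bar u\|_r=o(\|z_n-\bar z\|_X).$$

*Proof.* Apply Lemma 3.3 and Theorem 3.1(a) first with $\tau=\|h\|_X$. For small $\|h\|_Z$ they give $\|h\|_X\le C\|F(z)\|_X+o(\|h\|_X)$. Hence there is $\Lambda\ge1$ such that

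$$\|h\|_X\le\Lambda\|F(z)\|_Z\qquad\text{near }\bar z.\tag{3.12}$$

In particular, $\bar z$ is the only zero of $F$ there.

By (3.6) and Lemma 3.2,

$$|U(z)-\bar u|+|V(z)-V(\bar z)|\le C|h|+|\varphi(h_1)|.$$

The last term is bounded, and by (3.5) it tends to zero in $L^1$, hence in $L^r$. So $\|F(z)\|_Z\to0$ as $\|h\|_Z\to0$. Together with (3.12), this shows that Lemma 3.3 applies to the choice $\tau=\|F(z)\|_Z$ made by the algorithm.

Let $\tilde z=\bar z+\tilde h$ be the next iterate and $\tilde u$ its control. Then $M\tilde h=Mh-F(z)$ and $\tilde u-\bar u=U'\tilde h+R_1$. Theorem 3.1(a) and (3.9) yield

$$\|\tilde h\|_X+\|\tilde u-\bar u\|_r=o(\|h\|_X)\qquad\text{as }\|h\|_Z\to0.\tag{3.13}$$

It remains to control $\tilde h$ in the stronger norm. By (3.7),

$$(I-S^*\alpha)\tilde h_2=-K(\tilde u-\bar u)+S^*f,\qquad f=R_0+R_2-(\alpha^2+\kappa)\tilde h_1.$$

Near $\bar z$ we have $\|\tilde h_1\|_\infty\le\|h\|_X\le\Lambda\tau$. So (3.8) and $\|\kappa\|_1\le C$ give $\|f\|_\infty\le C$ and $\|f\|_1\le C\|h\|_X$. Thus $\|f\|_r\le C\|h\|_X^{1/r}$.

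By Lemma 2.1 there are therefore $\rho_0,C_0>0$ such that $\|h\|_Z\le\rho_0$ implies

$$\|\tilde h\|_X\le\tfrac12\|h\|_X,\qquad \|\tilde h\|_Z\le C_0\|h\|_X^{1/r}.$$

Choose $\rho\le\rho_0$ so small that $\|h\|_Z<\rho$ implies $C_0\|h\|_X^{1/r}\le\rho_0$. By induction, the iterates stay in the $Z$-ball of radius $\rho_0$ and converge in both norms. Now (3.13) proves the claim. $\square$

*Remark 3.5.* Let $b^-=0$ and $b^+=c+\gamma y$. Then (A2) and (A3) hold trivially, and $\kappa=D=R_0=0$. The subproblem is that of [14], with the disjoint working sets (3.1). If $c+\gamma\bar y>0$ on $\bar\Sigma$, then near the solution and after the first step these sets agree with the ones chosen there, up to ties.

By Lemma 3.2, $|R_1|+|R_2|\le C|h|\chi_E$, where $\tau$ may be taken arbitrarily small. Theorem 3.1(b) then gives

$$\|\tilde h\|_Z+\|\tilde u-\bar u\|_s=o(\max|h|).$$

The error of the new upper multiplier is $\nu R^++\nu\chi_{\mathcal A^+}(\tilde h_2-\gamma\tilde h_1)$, and it obeys the same bound in $L^s$. This gives q-superlinear convergence in the norm used in [14]. By (2.4), it holds whenever $c,\gamma,y_I\ge0$.

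When the kinks are relevant, the estimate (3.13) fails without the new term.

PROPOSITION 3.6. *Assume (A1)–(A3) and $\bar\kappa(\{t>0\})>0$. Perform one step from $z=\bar z+(\varepsilon,0)$ with $\kappa$ replaced by zero. The result satisfies $\|\tilde z-\bar z\|_X\ge C^{-1}\|z-\bar z\|_X$ for all small $\varepsilon>0$.*

*Proof.* Let $M_0$ be the operator without $\kappa$; the proof of Theorem 3.1 applies to it. Lemma 3.3 with $\tau=\varepsilon$ gives

$$M_0(\tilde z-\bar z)=M_0h-F(z)=-(0,\varepsilon S^*\kappa)+o(\varepsilon)$$

in the norm $\|\cdot\|_X$. Since $S1>0$ for $t>0$, we have

$$\|S^*\kappa\|_1=\int_\Sigma\kappa\,S1\ \longrightarrow\ \int S1\,d\bar\kappa>0.$$

The claim follows because $M_0$ is uniformly bounded. $\square$

**4. Finitely many constraints.** From now on the bounds have the form (1.4).

**4.1. Transversal crossings.** For smooth interfaces, (A3) follows from a familiar computation, compare [17, Section 2.1].

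PROPOSITION 4.1. *Let $\Gamma$ be of class $C^1$, and assume (A1) and (A2). Suppose that at each point of $\operatorname{supp}\bar m^\pm$ the following hold.*

* *At most two indices $j\in\mathcal J^\pm$ satisfy $b_j(\bar y)=\bar b^\pm$.*
* *If two indices $j,l$ do so, then $\psi=b_j(\bar y)-b_l(\bar y)$ is $C^1$ nearby and $\nabla_{x,t}\psi\ne0$.*
* *If, in addition, $\bar m^\pm=0$ or $t\in\{0,T\}$ at this point, then the spatial gradient $\nabla_\Gamma\psi$ is nonzero.*

*Then (A3) holds.*

*Proof.* By compactness we may work locally and with one sign. Away from the crossing points in $\operatorname{supp}\bar m^\pm$, the contribution to $\varphi(\varepsilon)$ vanishes for small $|\varepsilon|$.

Near a crossing point, the contribution to $\varphi(\varepsilon)/\varepsilon$ equals $|\bar m^\pm||\gamma_j-\gamma_l|/|\varepsilon|$ on the layer where $\psi$ lies between $0$ and $-\varepsilon(\gamma_j-\gamma_l)$, and it vanishes elsewhere. Use $\psi$ as a coordinate, replacing a spatial one whenever $\nabla_\Gamma\psi\ne0$. Fubini's theorem gives the limit

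$$|\bar m^\pm|\,(\gamma_j-\gamma_l)^2\,|\nabla_{x,t}\psi|^{-1}\,\mathcal H^{N-1}|_{\{\psi=0\}}$$

for both signs of $\varepsilon$. Near $\{\bar w=\bar u\}$ the layer has width $O(|\varepsilon|)$ in a spatial direction. It therefore meets $B_\rho$ in a set of measure at most $C|\varepsilon|\rho^{N-2}\rho^2$. $\square$

**4.2. Almost every choice of the offsets.** A Borel subset $\mathcal P$ of a separable Banach space is *prevalent* if there is a random element $Y$ such that, for every $f$, almost surely $f+Y\in\mathcal P$. A property holds for *almost every* element if it holds on a prevalent set [12]. Prevalent sets are dense, and their translates are prevalent. In finite dimensions they are the Borel sets of full measure.

In analogy with [2, 5], we call $f\in C(\bar\Sigma)^k$ *irregular* if

$$\omega_f(\xi)=\sup\Big\{\Big|\int_\Sigma a\,e^{i\xi\cdot f}\Big|:\ \|a\|_{\rm Lip}\le1\Big\},\qquad \xi\in\mathbb R^k,$$

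decays faster than every power of $|\xi|$. The image of an irregular function under a surjective linear map is irregular.

The next lemma is a version of a result of [5] for functions on $\bar\Sigma$. Its proof uses the classical Fourier approach to occupation densities [6].

LEMMA 4.2. *Almost every $f\in C(\bar\Sigma)^k$ is irregular.*

*Proof.* The sets $\{f:\omega_f(\xi)\le n(1+|\xi|)^{-l}\text{ for all }\xi\}$ are closed, so the irregular functions form a Borel set.

Let $\sigma_1,\dots,\sigma_{N+1}$ be the Euclidean coordinates of $\sigma$, and let $d_0$ be the Euclidean diameter of $\Sigma$. Let the components of $Y$ be independent copies of

$$\sum_{n\ge1}n^{-2}\sum_{j=1}^{N+1}\Big(\mathsf X_{nj}\cos\frac{2^n\sigma_j}{d_0}+\mathsf X'_{nj}\sin\frac{2^n\sigma_j}{d_0}\Big),$$

with independent standard Gaussian coefficients. The series converges uniformly almost surely. Its increments have variance

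$$v(\sigma,\sigma')=4\sum_{n,j}n^{-4}\sin^2\frac{2^{n-1}(\sigma_j-\sigma_j')}{d_0}\ge C^{-1}\big(1+\big|\log|\sigma-\sigma'|\big|\big)^{-4}.$$

For the inequality, retain the term with the largest $|\sigma_j-\sigma_j'|$ for which the argument of the sine has modulus in $(\frac12,1]$.

All negative powers of $v$ are integrable over $\Sigma\times\Sigma$. Hence, for fixed $f$, every measurable $A\subset\Sigma$ and every $l$,

$$\mathbb E\Big|\int_Ae^{i\xi\cdot(f+Y)}\Big|^2\le\iint_{\Sigma\times\Sigma}e^{-|\xi|^2v/2}\le C_l|\xi|^{-2l}.$$

Partition $\Sigma$ into $O(\rho^{-N-1})$ sets of $d$-diameter at most $\rho$, and replace the test function $a$ by a constant on each. This gives

$$\mathbb E\,\omega_{f+Y}(\xi)\le C\rho+C_l\rho^{-N-1}|\xi|^{-l}.$$

For $|\xi|\ge1$ take $\rho=|\xi|^{-l/(N+2)}$. It follows that almost surely $\int|\xi|^l\omega_{f+Y}\,d\xi<\infty$ for all $l$.

Each realization $\omega=\omega_{f+Y}$ is bounded and Lipschitz. Thus $\omega(\xi)^{k+1}\le C\int_{|\xi'-\xi|\le1}\omega(\xi')\,d\xi'$, which gives the pointwise decay. $\square$

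Irregular functions average out discontinuities, and they do so simultaneously for all Hölder continuous perturbations. This allows us to use perturbations that depend on the solution.

LEMMA 4.3. *Let $f\in C(\bar\Sigma)^k$ be irregular, $0<\vartheta\le\theta$, and $f_1,\gamma\in C^\vartheta(\bar\Sigma)^k$.*

(a) *For every nonzero linear form $\Pi$ on $\mathbb R^k$ and all $\varepsilon>0$, it holds $\|\chi_{\{|\Pi(f+f_1)|\le\varepsilon\}}\|_*\le C\varepsilon$.*

(b) *Let $\Psi:\mathbb R^k\to\mathbb R$ be locally bounded and continuous outside finitely many hyperplanes through the origin. Let $\psi=1$, or let $\psi=H(\sigma,\cdot)$, where $H$ is the kernel of $S^*$. There is a linear functional $\ell$ on $C^\vartheta$ such that*

$$\Big|\int_\Sigma\psi a\big(\Psi(f+f_1+\gamma v)-\Psi(f+f_1)\big)-\ell(av)\Big|\le C\|a\|_{C^\vartheta}\|v\|_{C^\vartheta}^2$$

*for all $a,v\in C^\vartheta$ with $\|v\|_{C^\vartheta}\le1$.*

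*The constants are independent of $\sigma$ and depend on $f_1$ only through a bound on its norm.*

*Proof.* Let $\mathcal T$ consist of the functions $\psi$ in (b) and the bumps

$$\varrho^{-N-\eta}\max\big(0,2-d(\cdot,\sigma)/\varrho\big),\qquad \varrho\le1,\ \sigma\in\bar\Sigma.$$

For every $\rho\le1$, each $\psi\in\mathcal T$ is the sum of a function with $L^1$-norm at most $C\rho^{1-\eta}$ and one with $C^\vartheta$-norm at most $C\rho^{-N-2}$. For kernels this is (2.2). For bumps, distinguish $\varrho\le\rho$ from $\varrho>\rho$.

For $\rho'\le1$, a function of unit $C^\vartheta$-norm is uniformly within $C\rho'^{\,\vartheta}$ of one with Lipschitz norm at most $C/\rho'$. Therefore

$$\Big|\int_\Sigma\psi a\,e^{i\xi\cdot f}\Big|\le C\|a\|_{C^\vartheta}\Big(\rho^{1-\eta}+\rho^{-N-2}\big(\rho'^{\,\vartheta}+\omega_f(\xi)/\rho'\big)\Big).$$

Choose first $\rho$ and then $\rho'$ as sufficiently high negative powers of $1+|\xi|$. For every $l$, and uniformly in $\psi\in\mathcal T$, we obtain

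$$\Big|\int_\Sigma\psi a\,e^{i\xi\cdot f}\Big|\le C_l(1+|\xi|)^{-l}\|a\|_{C^\vartheta}.\tag{4.1}$$

For $\Psi\in C_c^\infty(\mathbb R^k)$, Fourier inversion gives

$$\int_\Sigma\psi a\,\Psi(f+f_1)=(2\pi)^{-k}\int_{\mathbb R^k}\hat\Psi(\xi)\int_\Sigma\psi a\,e^{i\xi\cdot f_1}e^{i\xi\cdot f}\,d\sigma\,d\xi.\tag{4.2}$$

Since $\|e^{i\xi\cdot f_1}\|_{C^\vartheta}\le C(1+|\xi|)$, estimate (4.1) bounds this by $C\|a\|_{C^\vartheta}\|\Psi\|_{L^1}$. Take $a=1$, let $\psi$ be a bump, and choose $\Psi\ge0$ with $\|\Psi\|_{L^1}\le C\varepsilon$ and $\Psi\ge1$ on the intersection of $\{|\Pi|\le\varepsilon\}$ with the bounded range of $f+f_1$. This proves (a).

In (b) we may cut off $\Psi$ so that it has compact support. By (a), every Hölder continuous perturbation of $f$ avoids the exceptional hyperplanes a.e. Mollification and dominated convergence therefore extend (4.2) to $\Psi$, also with $f_1+\gamma v$ in place of $f_1$. Taylor's formula gives

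$$\big\|e^{i\xi\cdot f_1}\big(e^{iv\,\xi\cdot\gamma}-1-iv\,\xi\cdot\gamma\big)\big\|_{C^\vartheta}\le C(1+|\xi|)^3\|v\|_{C^\vartheta}^2.$$

In (4.2), the linear term of this expansion defines $\ell(av)$. The remainder is estimated by (4.1), since $\hat\Psi$ is bounded. $\square$

THEOREM 4.4. *Let the bounds be given by (1.4). Let $\gamma_j,y_I,y_d$ be Hölder continuous, and assume (A1).*

(i) *Fix $j^\pm\in\mathcal J^\pm$. Suppose that, for each sign with $|\mathcal J^\pm|>1$, the vector $(c_j-c_{j^\pm})_{j\in\mathcal J^\pm\setminus\{j^\pm\}}$ is irregular. Then (A2) and (A3) hold with $\mathcal O=\bar\Sigma$, and Theorem 3.4 applies.*

(ii) *Suppose that $c=(c_1,\dots,c_k)$ is irregular. Then there are $\rho,C>0$ such that, for $\|z_0-\bar z\|_Z<\rho$, the algorithm either stops at $\bar z$ or converges to $\bar z$ with*

$$\|z_{n+1}-\bar z\|_Z\le C\|z_n-\bar z\|_Z^2.$$

*The constants $\rho,C$ depend on $y_I,y_d$ only through a Hölder exponent and a bound on the corresponding norms.*

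*For any prescribed $c_{j^-},c_{j^+}$, the hypothesis of (i) holds for almost every choice of the other offsets. The hypothesis of (ii) holds for almost every $c\in C(\bar\Sigma)^k$.*

*Proof.* The last two assertions follow from Lemma 4.2.

(i) The state $\bar y$ is Hölder continuous by Lemmas 2.1 and 2.2. Consider one sign with $|\mathcal J^\pm|>1$. Let $f$ be the vector of differences of the offsets, let $\tilde\gamma$ be the corresponding vector of differences of the slopes, and put $f_1=\tilde\gamma\bar y$.

The function $\beta^\pm(\sigma,\cdot)$ is constant on $[\bar y-\varepsilon,\bar y+\varepsilon]$ unless $|b_j(\bar y)-b_l(\bar y)|\le2L\varepsilon$ for two distinct $j,l\in\mathcal J^\pm$. Each such difference is a nonzero linear form in $f+f_1$. Lemma 4.3(a) thus gives (A2) and

$$\|\beta^\pm(\bar y+\varepsilon)-\beta^\pm(\bar y-\varepsilon)\|_*\le C\varepsilon.\tag{4.3}$$

This implies the estimate on balls in (A3).

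Almost everywhere, $\beta^\pm(\bar y+\varepsilon)=\sum_j\gamma_j\Psi_j(f+f_1+\tilde\gamma\varepsilon)$, where the $\Psi_j$ are characteristic functions of polyhedral cones. By Lemma 4.3(b) with $\psi=1$, the integrals

$$\varepsilon^{-1}\int_\Sigma a\,\big(\beta^\pm(\bar y+\varepsilon)-\bar\beta^\pm\big)$$

converge as $\varepsilon\to0$ for Lipschitz $a$. By (4.3) and density, they converge for all continuous $a$. Since $\bar m^\pm$ is continuous, (A3) follows.

(ii) Part (i) applies, so Theorem 2.3 provides $\bar w$. By (2.5) and Lemmas 2.1 and 2.2, there is $\vartheta\le\theta$ such that $\gamma_j,\bar y,\bar w\in C^\vartheta$, with norms bounded in terms of the data. Below, $y_I$ and $y_d$ enter only through these norms.

Put $f_1=(\gamma_j\bar y-\bar w)_j$ and $\gamma=(\gamma_j)_j$. Let $\mathcal N_\varepsilon$ be the set where $|b_j(\bar y)-\bar w|\le\varepsilon$ for some $j$, or $|b_j(\bar y)-b_l(\bar y)|\le\varepsilon$ for some $j\ne l$. Lemma 4.3(a) with $f=c$ gives $\|\chi_{\mathcal N_\varepsilon}\|_*\le C\varepsilon$.

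Fix $\Lambda\ge1$, and let $\delta=\|h\|_Z\le\Lambda\tau$ with $\tau$ small. In Lemma 3.2 we have $\chi_E+D\le C\chi_{\mathcal N_{C\tau}}$, and also $\kappa\le CD/\tau$. Hence

$$\|R^+\|_*+\|R^-\|_*+\|R_2\|_*\le C\delta\tau,\qquad \|\kappa\|_*\le C.\tag{4.4}$$

To estimate $R_0$, use (3.6) and (4.4) at the point $\bar z+(v,0)$, with $\|v\|_{C^\theta}$ small and in the role of $\tau$. Outside $\mathcal N_{C\|v\|_\infty}$, the coefficient $\alpha$ equals its value $\bar\alpha$ at $\bar z$. Therefore

$$\|\varphi(v)+\bar\alpha^2v+V(\bar y+v,\bar w)-V(\bar z)\|_*\le C\|v\|_{C^\theta}^2.$$

Moreover,

$$V(\bar y+v,\bar w)=\sum_j\gamma_j\Psi_j(c+f_1+\gamma v)\qquad\text{a.e.}$$

Here $\Psi_j$ is minus the $j$-th coordinate on the polyhedral cone of vectors $(b_l-w)_l$ for which (1.4) and (3.1) select the constraint $j$, and $\Psi_j=0$ elsewhere. Ties occur only on a null set, by Lemma 4.3(a).

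Lemmas 4.3(b) and 2.1(a) now provide linear functionals $\ell_\sigma$ such that

$$|S^*(a\varphi(v))(\sigma)-\ell_\sigma(av)|\le C\|a\|_{C^\theta}\|v\|_{C^\theta}^2$$

uniformly in $\sigma$. Apply this to the three terms of

$$R_0=\frac{h_1}{2\tau}\varphi(h_1+\tau)-\frac{h_1}{2\tau}\varphi(h_1-\tau)-\varphi(h_1).$$

The linear parts cancel, so $\|S^*R_0\|_\infty\le C\delta\tau$. With (3.7) and (4.4) we obtain

$$\|Mh-F(z)\|_Z\le C\delta\tau.\tag{4.5}$$

By (4.4) and Theorem 3.1(b), $M$ and $M^{-1}$ are uniformly bounded on $Z$.

Taking $\tau=\delta$ in (4.5) shows that $C^{-1}\delta\le\|F(z)\|_Z\le C\delta$ for small $\delta$. Thus the choice $\tau=\|F(z)\|_Z$ is admissible and satisfies $\tau\le C\delta$. The next error is $M^{-1}(Mh-F(z))$, and its norm is at most $C\delta^2$. For small $\rho$, the claim follows by induction. $\square$

In the following case no hypothesis on the solution remains.

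COROLLARY 4.5. *Consider the constraints*

$$u_a\le u\le u_b,\qquad u\le c+\gamma y,$$

*with continuous bounds satisfying $0\le u_a\le\min(u_b,c)$. Let $\gamma\ge0$, $y_I\ge0$ and $y_d$ be Hölder continuous. For every $u_a,u_b$ and almost every such $c$, the algorithm converges locally q-superlinearly. For almost every such triple $(u_a,u_b,c)$, it converges locally q-quadratically. If the bound $u_b$ is absent, convergence is locally q-quadratic for almost every such pair $(u_a,c)$. The exceptional sets are independent of $\gamma,y_I,y_d,\nu$.*

*Proof.* Condition (2.4) gives feasibility and (A1). Apply Theorem 4.4. $\square$

**5. Conclusions.** We close with the limits of the analysis. It is local and is carried out in function space. We have not studied discretizations.

**5.1. Other state equations.** Causality enters through Lemma 2.1(c), which makes every Robin problem in the iteration uniformly solvable. An elliptic equation would need a substitute that excludes resonances, as observed in [14, Section 5.1]. For a nonlinear equation, a second-order condition would have to replace the convexity used in Theorem 3.1. Neither case is treated here.

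**5.2. Other constraints.** Irregular functions are not Hölder continuous, as (4.1) with $\psi=1$ and $a=e^{-i\xi\cdot f}$ shows. For smooth offsets with several bounds on one side, (A2) and (A3) therefore remain hypotheses, with Proposition 4.1 as a sufficient condition for (A3). The lower bound $u\ge0$ is covered by Theorem 3.4 and Theorem 4.4(i), but not by the quadratic estimate. Finally, if (A1) fails, then $b^-(y)\le b^+(y)$ can act as a pure state constraint, and our results do not apply.
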